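\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theor}{Theorem}[section]
\newtheorem{lem}[theor]{Lemma}
\newtheorem{cor}[theor]{Corollary}
\newtheorem*{hpD}{Assumption D}
\newtheorem*{hpJ}{Assumption J}
\theoremstyle{definition}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{The power envelope for testing the significance of remote principal components of a Gaussian functional covariate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Gaussian functional covariate $X$ with eigenvalues $\lambda_j\sim cj^{-\beta}$, $\beta>1$, and a Hilbert space valued response $U$ are observed $n$ times. We ask how far along the principal components of $X$ an effect can be detected by a test that uses the covariates only through their inner products. Suppose that $U$ depends only on components whose covariance has Hilbert--Schmidt norm $O(\lambda_n/\ln^2n)$. The form of the dependence is arbitrary, apart from a fourth moment condition. We find the exact asymptotic power envelope. It depends on the alternative only through $M=\mathrm{Cov}(\E[X\mid U])$, and for Brownian motion it equals $\Phi(4n^{5/2}\|M\|_{HS}-z_{1-\alpha})$. Quadratic forms with standard normal critical values come arbitrarily close to it. When finitely many components are involved, the envelope is also the minimax power of unrestricted tests with unknown eigenbasis. For Brownian motion, the last index at which inner products can reveal an effect has order $n^{5/4}$ in Gaussian linear models with scalar response, order $n^{4/3}$ up to a logarithmic factor when $M=0$, and order $n^{5/3}$ over all responses and all forms of dependence.
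\end{abstract}

\section{Introduction}

Let $X$ and $U$ be centered random elements of separable Hilbert spaces, and let $(U_i,X_i)$, $1\le i\le n$, be independent copies of $(U,X)$. We consider the no-effect hypothesis
\begin{equation}\label{null}
\E[U\mid X]=0\qquad\text{a.s.}
\end{equation}
Maistre and Patilea \cite{MP} test (\ref{null}) with a quadratic form in the responses. Its weights are computed from the principal component scores of $X$, which may be estimated. They show that the rate at which a Pitman alternative of fixed direction is detected does not depend on the dimension of $U$ or of $X$.

Their simulations include alternatives in which $U$ depends on the $k$th score alone, either linearly with a functional response or quadratically with a scalar one. In the quadratic case, all the tests they compare lose much of their power between $k=2$ and $k=4$. A theory for fixed directions does not say how much of this loss can be avoided. If the eigenfunctions were known, the index $k$ would be irrelevant. A procedure that learns its basis from the data, however, typically sees the covariates only through the Gram matrix $G=(\ip{X_i}{X_l})_{i,l\le n}$. How large can $k$ be before every such procedure fails, and does the dimension of the response matter?

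We answer both questions for Gaussian $X$ with eigenvalues $\lambda_j\sim cj^{-\beta}$. The limit lies far beyond $n$, although the sample has only $n$ principal components. Say that a class of alternatives has \emph{horizon} $k_n^*$ if two things hold. For $k/k_n^*\to\infty$, no test based on $G$ and the responses has nontrivial asymptotic power against a member of the class that involves only scores of index $j\ge k$. For $k/k_n^*\to0$, some such member is detected with probability tending to one. We obtain the following horizons.
\begin{center}\small
\begin{tabular}{|l|c|c|}\hline
Alternatives & Horizon & Brownian motion\\\hline
any response, any dependence & $n^{(2\beta+1)/(2\beta-1)}$ & $n^{5/3}$\\
Gaussian linear, $\dim U=d\le n^{(2\beta+1)/(2\beta-1)}$ & $n(nd)^{1/(2\beta)}$ & $n^{5/4}d^{1/4}$\\
$\E[X\mid U]=0$ (up to a power of $\ln n$) & $n^{2\beta/(2\beta-1)}$ & $n^{4/3}$\\\hline
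\end{tabular}
\end{center}
The main result, Theorem \ref{main}, is more precise. Under a smallness condition on the components involved and a moment condition, it gives the best possible power up to $o(1)$. The alternative enters only through $\mathrm{Cov}(\E[X\mid U])$, the operator of sliced inverse regression \cite{Li}. Our directions move with $n$, so there is no conflict with the results of \cite{MP}.

Other omnibus tests of (\ref{null}) for functional responses are given in \cite{PSS} and \cite{LZS}. The closest optimality theory is that of Hilgert, Mas and Verzelen \cite{HMV}. They obtain minimax separation rates over ellipsoids in the linear model with scalar response, with tests that use at most $n^{1/4}/\ln^4n$ estimated components. Wahl \cite{Wahl} shows that the $k$th eigenprojection cannot be estimated consistently once $k$ has order $\sqrt n$. Principal component regression with dimension proportional to $n$ is analyzed in \cite{GR}, and power envelopes of invariant tests of sphericity are derived in \cite{OMH}. We know of no earlier power envelope for effects carried by components of index much larger than $n$.

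Several ideas in the proofs are borrowed. Truncated second moments of likelihood ratios are a standard tool for spiked matrices \cite{PWBM}. The constant in the envelope comes from Voiculescu's free Fisher information \cite{Voi}. Jekel \cite{Jek} proved convergence of classical to free Fisher information for matrix models with convex potentials; our model calls for a different argument. Transforming the spectrum of a matrix observed in rotation invariant noise is also central in \cite{BCMS}.

Section \ref{method} describes the reduction on which the results rest and defines the statistics. Section \ref{theory} contains the main theorems, and Section \ref{depth} derives the horizons. All proofs are in Section \ref{proofs}.

\section{The method}\label{method}

We write $\|\cdot\|_F$ for the Hilbert--Schmidt (Frobenius) norm, $\|\cdot\|$ for vector and operator norms, and $\ip KL=\tr(KL)$ for symmetric matrices. The standard normal distribution function is $\Phi$. The level $\alpha\in(0,1)$ is fixed, and $z_{1-\alpha}=\Phi^{-1}(1-\alpha)$. The following assumption is in force throughout.

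\begin{hpD}
$X=\sum_{j\ge1}\lambda_j^{1/2}\xi_j\phi_j$, where $\{\phi_j\}$ is an orthonormal basis and the $\xi_j$ are independent standard normal. The $\lambda_j$ are nonincreasing, and $j^\beta\lambda_j$ has a positive finite limit for some $\beta>1$.
\end{hpD}

For a set of indices $J=J_n$, put $Y=\sum_{j\in J}\lambda_j^{1/2}\xi_j\phi_j$. We say that $U$ is \emph{carried by $J$} if $(U,Y)$ is independent of $X-Y$. The joint law of $U$ and $(\xi_j)_{j\in J}$ is otherwise arbitrary and may change with $n$. Define
\[
\Gamma=\mathrm{Cov}(Y),\quad \tau=\tr\Gamma,\quad \eps_n=\|\Gamma\|_F/\lambda_n,\quad m(U)=\E[X\mid U],\quad M=\mathrm{Cov}(m(U)).
\]
Then $m(U)=\E[Y\mid U]$ and $0\preceq M\preceq\Gamma$. We write $m_i=m(U_i)$ and $\bU=(U_1,\dots,U_n)$.

Let $\PP_n$ be the law of the sample. Let $\QQ_n$ be its law when $U$ and $X$ keep their marginals but are independent, so that (\ref{null}) holds. A \emph{Gram test} is a measurable function $\psi(G,\bU)\in[0,1]$. Examples are tests built from the distances $\|X_i-X_l\|$, and tests built from empirical principal component scores that do not depend on the signs of the empirical eigenfunctions. The test of \cite{MP}, computed in the estimated basis, is one of them. The \emph{power envelope} is
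\[
\pi_n^*=\sup\{\E_{\PP_n}\psi:\ \psi\text{ is a Gram test},\ \E_{\QQ_n}\psi\le\alpha\}.
\]
The tests in this supremum may use the eigenvalues and the joint law of $U$ and the scores.

\subsection{The idea behind the envelope}

Let $\bxi_j\in\R^n$ collect the $j$th standardized scores of the sample. Then $G=G_0+H$, where
\[
G_0=\tau I+\sum_{j\notin J}\lambda_j\bxi_j\bxi_j^\top,\qquad H_{il}=\ip{Y_i}{Y_l}-\tau\mathbf 1\{i=l\}.
\]
The matrix $G_0$ is independent of $(H,\bU)$ and acts as noise. Off the diagonal, the conditional mean of $H$ given the responses is
\[
A_{il}=\ip{m_i}{m_l}\mathbf 1\{i\ne l\}.
\]
The next lemma says that the rest of $H$ is lost in the noise.

\begin{lem}\label{reduc}
Let $U$ be carried by $J$, with $\eps_n=O(\ln^{-2}n)$ and $\|M\|_F=O(\lambda_n/\sqrt n)$. Then the total variation distance between the laws of $(G,\bU)$ and $(G_0+A,\bU)$ tends to zero.
\end{lem}

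The matrix $H-A$ need not be small. The shift $A$ is already detectable when its Frobenius norm has order $\sqrt n\lambda_n$, while $\|H-A\|_F$ can have order $n\lambda_n/\ln^2n$. The lemma holds because $H-A$ remains random given $\bU$. It reduces the problem to a location family of matrices, whose Fisher information we can compute.

\subsection{The test statistics}

Put $\gamma=1/\beta$ and $b=\pi\gamma/\sin(\pi\gamma)$. By Lemma \ref{spec} below, the spectral distribution of $G/(n\lambda_n)$ converges to the law $\mu$ whose Stieltjes transform $s(z)=\int(x-z)^{-1}d\mu(x)$ satisfies
\begin{equation}\label{stiel}
z=-1/s+b\,s^{\gamma-1}.
\end{equation}
This is a positive free stable law of index $\gamma$. Its density is given in Biane's appendix to \cite{BP}. In our scaling, set for $0<u<\pi$
\[
r(u)=\Big(\frac{\sin u}{b\sin((1-\gamma)u)}\Big)^{\beta},\qquad x(u)=\frac{\sin(\gamma u)}{r(u)\sin((1-\gamma)u)} .
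\]
Then $x(u)$ runs through the interior of the support, and $s(x(u)+i0)=r(u)e^{iu}$. Thus $\mu$ has the bounded density $\pi^{-1}r(u)\sin u$ at $x(u)$. Define
\[
w(x)=\text{p.v.}\!\int\frac{d\mu(y)}{x-y},\qquad \kappa_\beta=\Big(2\int w^2d\mu\Big)^{1/2}.
\]
We have $w(x(u))=-r(u)\cos u$ and $\int w\,d\mu=0$. For $\beta=2$ one finds $1/x(u)=r(u)=8(1+\cos u)/\pi^2$, and $\mu$ corresponds to $\pi^{-1}(1-\cos u)\,du$. Hence
\begin{equation}\label{two}
w(x)=\frac1x-\frac{\pi^2}{8x^2}\quad\text{on the support }[\pi^2/16,\infty),\qquad\kappa_2=\frac4{\pi^2}.
\end{equation}

Let $\mathcal F$ be the set of real functions $f$ in the Sobolev space $H^3(\R)$ with $\Var_\mu f>0$. Let $V_i=v_n(U_i)$ be centered, square integrable, Hilbert space valued transforms of the responses. The basic choice is $V_i=U_i$. For $f\in\mathcal F$, applied to a matrix through its eigenvalues, set
\[
W=f\Big(\frac G{n\lambda_n}\Big),\qquad
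T_n(f)=\frac{\sum_{i\ne l}\ip{V_i}{V_l}W_{il}}{\big(2\sum_{i\ne l}\ip{V_i}{V_l}^2W_{il}^2\big)^{1/2}} .
\]
This is the studentized form used in \cite{MP}. The difference is that each weight now depends on the whole sample of covariates.

\section{Asymptotic theory}\label{theory}

\subsection{The asymptotic critical values}

The new weights keep the standard normal limit, also under heteroscedasticity.

\begin{theor}\label{level}
Suppose that (\ref{null}) holds. Suppose also that $\E[\|U\|^4\mid X]\le C$ and $\E[\ip{U_1}{U_2}^2\mid X_1,X_2]\ge c$ almost surely, for constants $c,C>0$. If $V=U$ and $f\in\mathcal F$, then $T_n(f)$ converges in law to $N(0,1)$.
\end{theor}

\subsection{The power envelope}

\begin{hpJ}
The response is carried by $J$, and
\begin{enumerate}
\item[(a)] $\eps_n=O(\ln^{-2}n)$;
\item[(b)] $\E\ip{m_1}{m_2}^4=O(\|M\|_F^4+\lambda_n^4/n^2)$.
\end{enumerate}
\end{hpJ}

Condition (b) holds when $m(U)$ is Gaussian or zero. By Jensen's inequality,
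\begin{equation}\label{jensen}
\E\ip{m_1}{m_2}^4\le\E\ip{Y_1}{Y_2}^4\le9\|\Gamma\|_F^4 .
\end{equation}
So if $\eps_n=O(n^{-1/2})$, both conditions hold for every response carried by $J$.

\begin{theor}\label{main}
Under Assumptions D and J,
\[
\pi_n^*=\Phi(\theta_n-z_{1-\alpha})+o(1),\qquad\text{where}\quad\theta_n=\kappa_\beta\,\frac{\sqrt n\,\|M\|_F}{\lambda_n}.
\]
Suppose in addition that each $J_n$ is finite. Keep the joint law of $U$ and the scores fixed, and let the basis $\{\phi_j\}$ vary. Take any sequence of tests, Gram or not, of size at most $\alpha$ under $\QQ_n$ for every basis. Then the infimum of its power over all bases is at most $\Phi(\theta_n-z_{1-\alpha})+o(1)$.
\end{theor}

The power of a Gram test does not depend on the basis, so for finite $J_n$ the envelope is the asymptotic minimax power. For Brownian motion and the Brownian bridge, $\lambda_n\sim(\pi n)^{-2}$, and one may take $\theta_n=4n^{5/2}\|M\|_F$.

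\begin{theor}\label{power}
Let Assumptions D and J hold with $\theta_n=O(1)$. Suppose that $V$ is not a.s.\ zero and that $\E\ip{V_1}{V_2}^4=O(\{\E\ip{V_1}{V_2}^2\}^2)$. Then, for $f\in\mathcal F$,
\[
T_n(f)-\kappa_\beta\,\mathrm{corr}_\mu(f,w)\,\frac{\sqrt n}{\lambda_n}\,\frac{\|\E[V\otimes X]\|_F^2}{\|\E[V\otimes V]\|_F}
\]
converges in law to $N(0,1)$ under $\PP_n$. Under $\QQ_n$, $T_n(f)$ itself converges to $N(0,1)$.
\end{theor}

When $V$ is proportional to $m(U)$, the drift is $\mathrm{corr}_\mu(f,w)\,\theta_n$. The correlation can be made arbitrarily close to one. For $\beta=2$ it equals one if $f$ is the function in (\ref{two}) multiplied by a smooth cutoff that vanishes below $1/4$ and equals one above $1/2$.

\begin{rem}
The kernel weights of \cite{MP} do not respond to these alternatives. With the true basis, their quadratic form $I_n(h)$ is the average over $i\ne l$ of
\[
\ip{U_i}{U_l}\,h^{-1}K\big(\ip{X_i-X_l}{\phi_1}/h\big)\exp\Big(-\frac12\sum_{j\ge2}a_j\ip{X_i-X_l}{\phi_j}^2\Big).
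\]
Here $K$ is a bounded density, $h\to0$, and the $a_j$ are positive and summable. Let $\sigma^2=\E\ip{U_1}{U_2}^2\in(0,\infty)$. Replacing the $Y_i$ by independent copies produces a sample from $\QQ_n$. Under Assumption J(a), it changes each exponential by $O(\sum_{j\in J}a_j\lambda_j)=o(\lambda_n)$ in $L^2$. Hence it changes $I_n(h)$ by $o(\sigma\lambda_n)$ in $L^1$. This is negligible against the null standard deviation, which has order $\sigma/(n\sqrt h)$.
\end{rem}

\subsection{The range of validity of the envelope}

Assumption J(a) cannot be weakened by more than its logarithmic factor. As soon as $\eps_n\to\infty$, a scalar response with $M=0$ can be detected.

\begin{theor}\label{sharp}
Suppose that $\min J_n/n\to\infty$ and $\eps_n\to\infty$. Let $U=(\|Y\|^2-\tau)/(\sqrt2\,\|\Gamma\|_F)$. Then $M=0$ and $\pi_n^*\to1$.
\end{theor}

We do not determine the envelope when $\eps_n$ lies between $\ln^{-2}n$ and a constant.

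\section{The last detectable component}\label{depth}

For $0<\rho\le1$ and an independent copy $Y'$ of $Y$, consider the linear model
\begin{equation}\label{lin}
U=\rho Y+(1-\rho^2)^{1/2}Y'.
\end{equation}
Here $m(U)=\rho U$ and $M=\rho^2\Gamma$, so the basic choice $V=U$ is the optimal one. Put $k_n^*=n^{(2\beta+1)/(2\beta-1)}$.

\begin{cor}\label{c1}
Let $J=\{j\ge k\}$ with $k/k_n^*\to t\in(0,\infty]$. For every sequence of responses carried by $J$,
\[
\limsup_n\pi_n^*\le\Phi\Big(\frac{\kappa_\beta\,t^{1/2-\beta}}{\sqrt{2\beta-1}}-z_{1-\alpha}\Big).
\]
The bound equals $\alpha$ for $t=\infty$. In model (\ref{lin}), $\pi_n^*$ converges to the same expression with $\kappa_\beta$ replaced by $\rho^2\kappa_\beta$.
\end{cor}

In Gaussian linear models, the horizon grows with the dimension of the response.

\begin{cor}\label{c2}
Let $1\le d=d_n\le k_n^*$ and $k_{n,d}=n(nd)^{1/(2\beta)}$. Consider the responses of dimension $d$ that are carried by $\{j\ge k\}$ and jointly Gaussian with $X$. If $k/k_{n,d}\to\infty$, then $\pi_n^*\to\alpha$ for every sequence of such responses. If $k/k_{n,d}\to0$, then for each fixed $\rho$ there is such a sequence of the form (\ref{lin}) with $\pi_n^*\to1$.
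\end{cor}

For $d=\lfloor k_n^*\rfloor$ we have $k_{n,d}\sim k_n^*$, so the two corollaries give the first two rows of the table. The next one gives the third row. It covers every response whose conditional law is unchanged when $Y$ is replaced by $-Y$.

\begin{cor}\label{c3}
Consider the responses carried by $\{j\ge k\}$ with $\E[X\mid U]=0$. If $k^{2\beta-1}\ge n^{2\beta}\ln^4n$, then $\pi_n^*\to\alpha$ for every sequence of them. If $k^{2\beta-1}=o(n^{2\beta})$, then $\pi_n^*\to1$ for some sequence of scalar ones.
\end{cor}

Finally, we return to the simulation designs of \cite{MP}. Let $X$ be Brownian motion and $J=\{k\}$ with $k\ge n\ln n$. Let the joint law of $(U,\xi_k)$ be fixed, and put $\rho^2=\Var(\E[\xi_k\mid U])$. Assumption J holds, and Theorem \ref{main} gives
\[
\pi_n^*=\Phi\Big(\frac{4\rho^2n^{5/2}}{\pi^2k^2}-z_{1-\alpha}\Big)+o(1).
\]
Their quadratic design has $\rho=0$, so no Gram test detects it in this range. Their linear design adds a nonzero multiple of $\xi_k$ to a Brownian bridge. It has $\rho=1$, because the bridge vanishes at the origin, and it remains detectable for $k=o(n^{5/4})$.

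{\small
\begin{thebibliography}{99}
\bibitem{AS} Aida, S. and Stroock, D. (1994). Moment estimates derived from Poincar\'e and logarithmic Sobolev inequalities. \emph{Math. Res. Lett.} 1.
\bibitem{BCMS} Barbier, J., Camilli, F., Mondelli, M. and S\'aenz, M. (2023). Fundamental limits in structured principal component analysis and how to reach them. \emph{Proc. Natl. Acad. Sci. USA} 120.
\bibitem{BP} Bercovici, H. and Pata, V. (1999). Stable laws and domains of attraction in free probability theory, with an appendix by P. Biane. \emph{Ann. of Math.} 149.
\bibitem{dJ} de Jong, P. (1987). A central limit theorem for generalized quadratic forms. \emph{Probab. Theory Related Fields} 75.
\bibitem{GR} Green, A. and Romanov, E. (2024). The high-dimensional asymptotics of principal component regression. arXiv:2405.11676.
\bibitem{HMV} Hilgert, N., Mas, A. and Verzelen, N. (2013). Minimax adaptive tests for the functional linear model. \emph{Ann. Statist.} 41.
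\bibitem{Jek} Jekel, D. (2020). An elementary approach to free entropy theory for convex potentials. \emph{Anal. PDE} 13.
\bibitem{LZS} Lee, C. E., Zhang, X. and Shao, X. (2020). Testing conditional mean independence for functional data. \emph{Biometrika} 107.
\bibitem{Li} Li, K.-C. (1991). Sliced inverse regression for dimension reduction. \emph{J. Amer. Statist. Assoc.} 86.
\bibitem{MP} Maistre, S. and Patilea, V. (2014). Testing for the significance of functional covariates in regression models. arXiv:1406.6227.
\bibitem{MaPa} Marchenko, V. A. and Pastur, L. A. (1967). Distribution of eigenvalues for some sets of random matrices. \emph{Math. USSR-Sb.} 1.
\bibitem{Mec} Meckes, E. (2019). \emph{The Random Matrix Theory of the Classical Compact Groups}. Cambridge Univ. Press.
\bibitem{OMH} Onatski, A., Moreira, M. J. and Hallin, M. (2013). Asymptotic power of sphericity tests for high-dimensional data. \emph{Ann. Statist.} 41.
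\bibitem{PSS} Patilea, V., S\'anchez-Sellero, C. and Saumard, M. (2016). Testing the predictor effect on a functional response. \emph{J. Amer. Statist. Assoc.} 111.
\bibitem{PWBM} Perry, A., Wein, A. S., Bandeira, A. S. and Moitra, A. (2018). Optimality and sub-optimality of PCA I: spiked random matrix models. \emph{Ann. Statist.} 46.
\bibitem{Rio} Rio, E. (2009). Moment inequalities for sums of dependent random variables under projective conditions. \emph{J. Theoret. Probab.} 22.
\bibitem{Ver} Vershynin, R. (2018). \emph{High-Dimensional Probability}. Cambridge Univ. Press.
\bibitem{Voi} Voiculescu, D. (1993). The analogues of entropy and of Fisher's information measure in free probability theory, I. \emph{Comm. Math. Phys.} 155.
\bibitem{Wahl} Wahl, M. (2020). Lower bounds for invariant statistical models with applications to principal component analysis. arXiv:2005.06869.
\end{thebibliography}}

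\section{Technical results and proofs}\label{proofs}

We divide $X$ by $\lambda_n^{1/2}$, so that \emph{from now on $\lambda_n=1$}, and we write $\eps=\eps_n=\|\Gamma\|_F$. The constants $c,C$ depend neither on $n$ nor on the exponent $p$ of the $L^p$ norm $\|\cdot\|_p$, and $n$ is large. In all that follows $\min J/n\to\infty$; this is implied by $\eps\to0$. Hence $\tau=o(n)$. The set $J$ may be empty, in which case $G_0=G$.

We use four standard facts.

\smallskip\noindent\textbf{(F1)} Martingale differences satisfy $\|\sum d_i\|_p^2\le(p-1)\sum\|d_i\|_p^2$ for $p\ge2$ \cite{Rio}.

\smallskip\noindent\textbf{(F2)} Let $O$ be Haar distributed on $SO(n)$, with the Frobenius metric, and let $\E_O$ denote expectation over $O$. For Lipschitz $h$ and $p\ge2$,
\[
\|h-\E_Oh\|_p\le C\sqrt{p/n}\;\big\|\,|\nabla h|\,\big\|_p .
\]
This is the logarithmic Sobolev inequality on $SO(n)$ \cite[Chapter 5]{Mec} combined with \cite{AS}.

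\smallskip\noindent\textbf{(F3)} Let $\mathcal L$ be a linear map on symmetric matrices. By Schur's lemma, $\E_O[O\mathcal L(O^\top LO)O^\top]=\chi L$ for traceless $L$. Here $\chi$ is the normalized trace of the compression of $\mathcal L$ to traceless matrices.

\smallskip\noindent\textbf{(F4)} Let $f\in H^3(\R)$. At a symmetric matrix with eigenvalues $x_i$, the derivative $Df$ of the matrix function $f$ is self-adjoint. Its eigenvalues are the divided differences $f[x_i,x_l]$, $i\le l$ (the Daleckii--Krein formula).

\smallskip
Since $\mu$ has a bounded density, its truncated Hilbert transforms converge in $L^2$, and symmetrization gives
\begin{equation}\label{hilb}
\iint f[x,y]\,d\mu(x)d\mu(y)=2\int fw\,d\mu .
\end{equation}
Call a random symmetric matrix \emph{invariant} if its law is unchanged by orthogonal conjugation. We apply (F2) and (F3) to such a matrix by conjugating it with an independent $O$. For example, if $L$ is invariant and $\|L\|\le C$, then (F2) gives $\|L_{ii}-n^{-1}\tr L\|_4\le Cn^{-1/2}$. Therefore
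\begin{equation}\label{off}
\sum_{i\ne l}L_{il}^2=\tr L^2-n^{-1}(\tr L)^2+O_\PP(1).
\end{equation}

\begin{lem}\label{spec}
(a) The spectral distribution of $G_0/n$ converges weakly to $\mu$, in probability.

(b) Let $f\in\mathcal F$. Let $K,L$ be traceless symmetric matrices, with $(K,L)$ independent of $(\bxi_j)_{j\notin J}$ and $\|L\|=o_\PP(n)$. Then
\[
n\Big\langle K,f\Big(\frac{G_0+L}n\Big)-f\Big(\frac{G_0}n\Big)\Big\rangle=2\ip KL\int fw\,d\mu+o_\PP(1)\|K\|_F\|L\|_F .
\]
Both parts remain true if $\tau$ is replaced in $G_0$ by a random $\tau'=o_\PP(n)$, with $(\tau',K,L)$ independent of $(\bxi_j)_{j\notin J}$.
\end{lem}

\begin{proof}
(a) Fix $\delta>0$. The terms $j\le\delta n$ of $G_0/n$ have total rank at most $\delta n$. The terms $j>n/\delta$ are nonnegative, with expected normalized trace at most $C\delta^{\beta-1}$. The multiple of $I$ is negligible. By the Marchenko--Pastur theorem \cite{MaPa}, the spectral distribution of the remaining sum converges to the law $\mu_\delta$ whose Stieltjes transform solves
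\[
z=-1/s+\int_\delta^{1/\delta}(t^\beta+s)^{-1}dt .
\]
The rank and trace bounds show that $\mu_\delta$ is Cauchy in the L\'evy metric as $\delta\to0$, and that its limit is the limit for $G_0/n$. Letting $\delta\to0$ in the equation gives (\ref{stiel}).

(b) Since $f\in H^3$, its Fourier transform satisfies $\int t^2|\hat f(t)|dt<\infty$. Duhamel's formula for the matrix exponential then shows that the left side equals
\[
\ip K{Df(G_0/n)L}+O(\|K\|_F\|L\|_F\|L\|/n).
\]
Conjugate $G_0$ by $O$. The first term is a function of $O$ with gradient at most $4\|f'\|_\infty\|K\|_F\|L\|_F$. By (F2) and (F3), it equals $\chi\ip KL+O_\PP(n^{-1/2})\|K\|_F\|L\|_F$. By (F4), part (a) and (\ref{hilb}), $\chi\to2\int fw\,d\mu$ in probability.
\end{proof}

\begin{lem}\label{clt}
Let $V_1,\dots,V_n$ be independent and centered, with covariance operators $\Sigma_i$ such that $\|\Sigma_i\|\le C$. Suppose that $K_{il}=\ip{V_i}{V_l}$ satisfies $\E K_{il}^2\ge c$ and $\E K_{il}^4\le C$ for $i\ne l$. Let $W$ be a deterministic symmetric matrix with $\|W\|\le C$ and $\sum_{i\ne l}W_{il}^2\ge cn$. Put $Q=\sum_{i\ne l}W_{il}K_{il}$. Then $Q/(\Var Q)^{1/2}\to N(0,1)$ in law, and $2\sum_{i\ne l}W_{il}^2K_{il}^2/\Var Q\to1$ in probability.
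\end{lem}

\begin{proof}
We may take $W_{ii}=0$. The variance of $Q$ has order $n$, and each row contributes $O(1)$ to it. By de Jong's theorem \cite{dJ}, a degenerate quadratic form with negligible rows is asymptotically normal if $\E Q^4/(\Var Q)^2\to3$.

The nonzero terms of $\E Q^4$ correspond to multigraphs with four edges and no vertex of degree one. Pairs of disjoint double edges give $3(\Var Q)^2+O(n)$. Graphs on at most three vertices contribute at most
\[
C\sum_i\Big(\sum_lW_{il}^2\Big)^2+C\sum_{i,l}W_{il}^2\sum_j|W_{ij}W_{jl}|=O(n).
\]
The four-cycles give a constant multiple of $\tr\mathbf T^4+O(n)$, where $\mathbf T$ is the block operator $(W_{il}\Sigma_i^{1/2}\Sigma_l^{1/2})_{i,l}$. Moreover $\tr\mathbf T^4\le\|\mathbf T\|^2\|\mathbf T\|_F^2=O(n)$. This proves normality. Finally, $2\sum W_{il}^2K_{il}^2$ has mean $\Var Q$ and variance $O(n)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{level}]
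By Lemma \ref{spec}(a) and (\ref{off}), $n^{-1}\sum_{i\ne l}W_{il}^2\to\Var_\mu f$ in probability. Also $\|W\|\le\|f\|_\infty$. Apply Lemma \ref{clt} conditionally on the covariates.
\end{proof}

We now isolate a part of $G_0$ that has an explicit conditional density. Write
\[
G_0=G_1+G_2,\qquad G_1=\sum_{n<j\le5n}\lambda_j\bxi_j\bxi_j^\top=\mathbf Z\mathbf Z^\top ,
\]
where $\mathbf Z$ has columns $\lambda_j^{1/2}\bxi_j$. Put $\Pi=G_1^{-1/2}\mathbf Z$ and $\nu=3n-1$. Let $\mathcal G_t$ be the set of symmetric matrices with spectrum in $[n/t,nt]$.

\begin{lem}\label{wish}
(a) Given $\Pi$, the matrix $G_1$ has density
\[
p_\Pi(g)\propto(\det g)^{\nu/2}\exp(-\tr(\Omega g)/2)\,\mathbf 1\{g\succ0\},
\]
where $\Omega$ depends on $\Pi$ and $I\preceq\Omega\preceq CI$.

(b) For some constant $t_0$, $\PP(G_1\in\mathcal G_{t_0})\to1$ and $\E(\|nG_1^{-1}\|^2-t_0^2)_+\to0$.

(c) For a fixed symmetric $L$, the total variation distance between the laws of $G_1$ and $G_1+L$ is at most $C\|L\|_F/\sqrt n$.
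\end{lem}

\begin{proof}
(a) If $\mathbf Z$ had independent standard normal entries, $G_1$ would be Wishart with $4n$ degrees of freedom and independent of $\Pi$. Relative to that law, the actual law has density proportional to $\exp(-\tr\{(\Omega-I)G_1\}/2)$, with $\Omega=\Pi\,\mathrm{diag}(\lambda_j^{-1})\Pi^\top$.

(b) The singular values of an $n\times4n$ standard Gaussian matrix lie in $[\sqrt n/2,4\sqrt n]$, except with probability at most $2e^{-cn}$ \cite{Ver}. The diagonal entries of an inverse Wishart matrix are inverse chi-square variables, so $\E\|nG_1^{-1}\|^4\le\E(n\tr G_1^{-1})^4\le Cn^4$. The Cauchy--Schwarz inequality finishes the argument.

(c) At $G_1$, the gradient and the Hessian of $-\log p_\Pi$ are
\begin{equation}\label{hess}
\tilde S=\tfrac12(\Omega-\nu G_1^{-1}),\qquad
\mathcal H[L,L]=\tfrac\nu2\tr(G_1^{-1}LG_1^{-1}L)\le\tfrac2n\|nG_1^{-1}\|^2\|L\|_F^2 .
\end{equation}
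The density vanishes to high order at the boundary of the cone, so integration by parts gives
\begin{equation}\label{fish}
\E\ip{\tilde S}L^2=\E\mathcal H[L,L]\le C\|L\|_F^2/n .
\end{equation}
Integrating along the segment from $0$ to $L$ bounds the distance by $\E|\ip{\tilde S}L|$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{reduc}]
In this proof $i,j,l$ all index observations.

\emph{Step 1: reduction to finite supports.} Given $\bU$, draw $Y_{i1},\dots,Y_{in}$ independently from the law of $Y$ given $U=U_i$, for each $i$. Call $(\bU,(Y_{ia}))$ the pool. We may take $Y_i=Y_{i\iota_i}$, with independent uniform indices $\iota=(\iota_i)$. The average $\hat m_i=n^{-1}\sum_aY_{ia}$ has covariance $\hat M=M+(\Gamma-M)/n$, so $\|\hat M\|_F\le Cn^{-1/2}$. Define
\[
B_{il}=\big(\ip{Y_i}{Y_l}-\ip{\hat m_i}{\hat m_l}\big)\mathbf 1\{i\ne l\}.
\]
The diagonal entries of $H-A-B$ have second moment $2\eps^2$. The other entries have second moment $\tr\hat M^2-\tr M^2\le3\eps^2/n$. By Lemma \ref{wish}(c), replacing $H$ by $A+B$ costs $O(\eps)$ in total variation. The matrix $A$ is a function of the pool, and $G_2$ is independent of the other variables. It therefore suffices to show that $(G_1+B,\text{pool})$ and $(G_1,\text{pool})$ are at distance $o(1)$.

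\emph{Step 2: truncation.} Put $\eta=(\ln n)^{-1/2}$. Let $v^{ia}\in\R^n$ have entries $v^{ia}_j=\ip{\hat m_j}{Y_{ia}}\mathbf 1\{j\ne i\}$. Let $\mathcal T$ be the event that
\begin{equation}\label{trunc}
|\ip{Y_{ia}}{Y_{ja'}}|\le\eta\ \text{ for all }i\ne j,\ a,\ a',\qquad
|(Bv^{ia})_l|\le\eta\sqrt n\ \text{ for all }i,\ a,\ l .
\end{equation}
We claim that $\PP(\mathcal T)\to1$. Gaussian hypercontractivity gives $\|\ip{Y_{ia}}{Y_{ja'}}\|_p\le p\eps$ for $i\ne j$ and $p\ge2$. Next, condition on all variables attached to the observations $i$ and $l$. The terms $B_{lj}v_j^{ia}$, $j\notin\{i,l\}$, are then independent with mean $\ip{Y_l-\hat m_l}{\hat MY_{ia}}$. By Cauchy--Schwarz, the $L^p$ norm of this mean is at most
\[
2\|\ip Y{\hat MY}\|_p\le Cp\tr(\hat M\Gamma)\le Cp\eps/\sqrt n .
\]
Each term has $L^p$ norm at most $Cp^2\eps^2$. By (F1),
\[
\|(Bv^{ia})_l\|_p\le C\sqrt n\,(p\eps+p^{5/2}\eps^2).
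\]
Take $p=\ln n$. By Markov's inequality, each of the $O(n^4)$ conditions in (\ref{trunc}) fails with probability at most $(C\eta)^{\ln n}$. This proves the claim. The first condition in (\ref{trunc}) concerns only the pool. It implies $|B_{il}|\le2\eta$ and $\|B\|_F\le2\eta n$ for every value of $\iota$.

\emph{Step 3: the second moment.} Given $\Pi$ and the pool, let $q(g)=\E_\iota[\mathbf 1_{\mathcal T}\,p_\Pi(g-B)]$. This is a minorant of the conditional density of $G_1+B$. With $\mathcal G=\mathcal G_{2t_0}$, both $\E\int_{\mathcal G}q$ and $\E\int_{\mathcal G}p_\Pi$ tend to one. It is enough to prove
\begin{equation}\label{goal}
\limsup_n\E\int_{\mathcal G}q^2/p_\Pi\le1 .
\end{equation}
Indeed, this gives $\E\int_{\mathcal G}(q-p_\Pi)^2/p_\Pi\to0$, and hence $\E\int_{\mathcal G}|q-p_\Pi|\to0$.

Let $\iota'$ be an independent copy of $\iota$, and use primes for the corresponding objects. In $\int_{\mathcal G}p_\Pi(g-B)p_\Pi(g-B')/p_\Pi(g)\,dg$, replace $g$ by $g+B+B'$. The terms containing $\Omega$ cancel in the ratio to $p_\Pi(g)$, and we obtain
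\[
\E\int_{\mathcal G}\frac{q^2}{p_\Pi}\le\E\big[e^{F(G_1)}\mathbf 1_{\mathcal E}\big],\qquad
F(g)=\frac\nu2\ln\frac{\det(g+B)\det(g+B')}{\det g\,\det(g+B+B')},
\]
where $\mathcal E=\mathcal T\cap\mathcal T'\cap\{G_1\in\mathcal G_{4t_0}\}$. The function $F$ does not involve $\Pi$. So $G_1$ appears with its unconditional law, which is invariant. We shall prove
\begin{equation}\label{mom}
\|F(G_1)\mathbf 1_{\mathcal E}\|_p\le C\eta p\qquad\text{for all }p\ge2 .
\end{equation}
Since $\eta\to0$, expanding the exponential then gives (\ref{goal}).

\emph{Step 4: expansion of the determinant.} Let $g\in\mathcal G_{4t_0}$, $\tilde B=g^{-1/2}Bg^{-1/2}$ and $P=\tilde B(I+\tilde B)^{-1}$. Then $\|\tilde B\|_F\le C\eta$ and $0\preceq\tilde B-P\preceq2\tilde B^2$. The identity $I+\tilde B+\tilde B'=(I+\tilde B)(I-PP')(I+\tilde B')$ gives
\[
F(g)=-\tfrac\nu2\ln\det(I-PP')=\tfrac\nu2\tr(PP')+O(\nu\|\tilde B\tilde B'\|_F^2).
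\]
Moreover
\[
\tr(PP')=\tr(P\tilde B')+\tr(\tilde BP')-\tr(\tilde B\tilde B')+\tr\{(\tilde B-P)(\tilde B'-P')\},
\]
and the last term lies between $0$ and $4\|\tilde B\tilde B'\|_F^2$. For $t\in\{0,1\}$, put
\[
R_t=(g+tB)^{-1},\qquad h_t=\nu\tr(g^{-1}BR_tB'),\qquad\zeta=n^{-1/2}\|Bg^{-1}B'\|_F .
\]
Let $h_1'$ be $h_1$ with $B$ and $B'$ exchanged. We have shown that
\begin{equation}\label{Fb}
|F(g)|\le|h_0|+|h_1|+|h_1'|+C\zeta^2 .
\end{equation}
By symmetry, it suffices to bound $h_t$ and $\zeta$. Fix the pool and $\iota$ so that $\mathcal T$ holds. Let $g=Og_0O^\top$ with $g_0\in\mathcal G_{4t_0}$ fixed. The $L^p$ norms below refer to $O$ and to $\iota'$, on which we impose no restriction.

The vectors $D_i=Y_i'-\hat m_i$ are independent and centered. Let $u^i\in\R^n$ have entries $\ip{\hat m_j}{D_i}\mathbf 1\{j\ne i\}$. It is a difference of two convex combinations of the $v^{ia}$, so
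\begin{equation}\label{ub}
\max_j|u^i_j|\le2\eta,\qquad\max_l|(Bu^i)_l|\le2\eta\sqrt n .
\end{equation}
Since $\tr B=0$, fact (F3) gives, for some $0\le\chi\le Cn^{-2}$,
\begin{equation}\label{avg}
\E_O[g^{-1}Bg^{-1}]=\chi B,\qquad\E_O[g^{-1}B^2g^{-1}]\preceq Cn^{-2}(B^2+n\eta^2I).
\end{equation}
For the second bound, split $B^2$ into its traceless part and $n^{-1}\tr(B^2)I$.

\emph{Step 5: the bound on $\zeta$.} We have
\[
(BB')_{li}=\sum_{j\ne i}B_{lj}\ip{D_j}{Y_i'}+(Bu^i)_l .
\]
Apply (F1) given $Y_i'$, and use (\ref{ub}). This yields $\|(BB')_{li}\|_p\le C\eta\sqrt{np}$, and hence $\|\,\|BB'\|_F\|_p\le C\eta n^{3/2}\sqrt p$. By (\ref{avg}),
\[
\E_O\zeta^2\le C(n^{-3}\|BB'\|_F^2+\eta^4).
\]
As a function of $O$, $\zeta$ has Lipschitz constant at most $Cn^{-3/2}\|B\|\|B'\|\le C\eta^2\sqrt n$. So (F2) gives
\begin{equation}\label{zb}
\|\zeta\|_p\le C\eta\sqrt p .
\end{equation}

\emph{Step 6: the bound on $h_t$.} Along a unit speed path in $SO(n)$ we have $\|\dot g\|_F\le Cn$ and
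\[
\dot h_t=-\nu\tr(\dot g\,g^{-1}BR_tB'g^{-1})-\nu\tr(\dot g\,R_tB'g^{-1}BR_t).
\]
Since $BR_t=(I+tBg^{-1})^{-1}Bg^{-1}$, this implies $|\nabla h_t|\le C\sqrt n\,\zeta$. By (F2) and (\ref{zb}), $\|h_t-\E_Oh_t\|_p\le C\eta p$.

Next, $\E_Oh_t=\ip Q{B'}$ with $Q=\nu\E_O[g^{-1}BR_t]$. This matrix does not depend on $\iota'$, and $\|Q\|_F\le C\eta$. From $R_t=g^{-1}-tR_tBg^{-1}$ and (\ref{avg}),
\[
Q=\nu\chi B-N,\qquad0\preceq N\preceq Cn^{-2}(B^2+n\eta^2I).
\]
Now decompose
\[
\ip Q{B'}=\sum_{i\ne l}Q_{il}\ip{D_i}{D_l}+2\sum_i(Qu^i)_i .
\]
We have $|\ip{D_i}{D_l}|\le4\eta$, so two applications of (F1) bound the $L^p$ norm of the first sum by $Cp\eta\|Q\|_F$. The terms of the second sum are independent and centered. By (\ref{ub}), $(u^i)^\top Nu^i\le C\eta^2$. Also $N_{ii}\le C\eta^2/n$. Hence
\[
|(Qu^i)_i|\le\nu\chi|(Bu^i)_i|+\{N_{ii}\,(u^i)^\top Nu^i\}^{1/2}\le C\eta/\sqrt n ,
\]
and the second sum has $L^p$ norm at most $C\eta\sqrt p$. Thus $\|h_t\|_p\le C\eta p$. Together with (\ref{Fb}) and (\ref{zb}), this proves (\ref{mom}).
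\end{proof}

The density of $G_0$ is $p_0(g)=\E\,p_\Pi(g-G_2)$. It is twice continuously differentiable and invariant under conjugation. Let $S=-\nabla\log p_0(G_0)$ be its score.

\begin{lem}\label{score}
With probability tending to one, $\|S\|\le C$. Moreover $n^{-1}\tr S\to0$ and $n^{-1}\tr S^2\to\int w^2d\mu$ in probability.
\end{lem}

\begin{proof}
Differentiating the mixture gives
\[
S=\E[\tilde S\mid G_0],\qquad-\nabla^2\log p_0(G_0)=\E[\mathcal H\mid G_0]-\mathrm{Cov}(\tilde S\mid G_0).
\]
By (\ref{hess}) and Lemma \ref{wish}(b), with probability tending to one, $\|S\|\le C$ and $-\nabla^2\log p_0(G_0)\preceq C/n$.

Let $x_i$ and $e_i$ be the eigenvalues and eigenvectors of $G_0/n$. The $x_i$ are almost surely distinct. By invariance, $Se_i=\sigma_ie_i$ for some real $\sigma_i$. Differentiate the identity $S(OgO^\top)=OS(g)O^\top$ along rotations in the plane of $e_i$ and $e_l$. This shows that $e_ie_l^\top+e_le_i^\top$ is an eigenvector of $-\nabla^2\log p_0(G_0)$, with eigenvalue $(\sigma_i-\sigma_l)/(nx_i-nx_l)$. So, with probability tending to one,
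\begin{equation}\label{oneside}
|\sigma_i|\le C,\qquad\frac{\sigma_i-\sigma_l}{x_i-x_l}\le C\qquad\text{for all }i\ne l .
\end{equation}

For smooth compactly supported $f$, consider the vector field $\Psi(g)=f((g+G_2)/n)$, evaluated at $g=G_1$. Two integrations by parts, given $\Pi$ and $G_2$, yield
\[
\E\big(\ip{\tilde S}\Psi-\operatorname{div}\Psi\big)^2=\E\mathcal H[\Psi,\Psi]+\E\tr\{(D\Psi)^2\}=O(1).
\]
The last bound follows from (\ref{hess}) and (F4). Both $\Psi$ and its divergence are functions of $G_0$. Conditioning on $G_0$, and using Lemma \ref{spec}(a) and (\ref{hilb}), we get
\begin{equation}\label{weak}
\frac1n\sum_i\sigma_if(x_i)=\frac1{n^2}\sum_{i\le l}f[x_i,x_l]+O_\PP(n^{-1})\longrightarrow\int fw\,d\mu .
\end{equation}

The one-sided bound (\ref{oneside}) turns this weak convergence into convergence of second moments. Any subsequence has a further subsequence along which three things hold almost surely. The spectral distribution $\mu_n$ converges to $\mu$, (\ref{oneside}) holds eventually, and (\ref{weak}) holds for a countable uniformly dense set of functions $f$. Fix such an outcome.

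Interpolate the points $(x_i,\sigma_i)$ linearly, and extend by constants. This gives a function $\sigma^{(n)}$, bounded by $C$, such that $\sigma^{(n)}(x)-Cx$ is nonincreasing. By Helly's theorem, every subsequence of these functions has a pointwise convergent subsequence. Let $\sigma$ be its limit. By monotonicity, $\sigma^{(n)}(y_n)\to\sigma(y)$ whenever $y_n\to y$ and $\sigma$ is continuous at $y$. This excludes only countably many $y$, and $\mu$ has no atoms. So the law of $(x,\sigma^{(n)}(x))$ under $\mu_n$ converges to the law of $(x,\sigma(x))$ under $\mu$. Then (\ref{weak}) forces $\sigma=w$ almost everywhere for $\mu$. Both limits in the lemma follow.
\end{proof}

\begin{proof}[Proof of Theorem \ref{power}]
Scale $V$ so that $\E\ip{V_1}{V_2}^2=\|\E[V\otimes V]\|_F^2=1$, and let $K_{il}=\ip{V_i}{V_l}\mathbf 1\{i\ne l\}$. By Lemma \ref{reduc}, we may replace $G$ by $G_0+A$. Put $W^0=f(G_0/n)$, which is independent of $\bU$, and $s_f^2=\Var_\mu f$. By Lemma \ref{spec}(a), (\ref{off}) and Lemma \ref{clt},
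\[
\frac{\ip K{W^0}}{s_f\sqrt{2n}}\to N(0,1)\ \text{ in law},\qquad\frac1n\sum_{i\ne l}K_{il}^2(W_{il}^0)^2\to s_f^2\ \text{ in probability}.
\]
We have $\|K\|_F=O_\PP(n)$, $\max K_{il}^2=O_\PP(n)$ and $\|A\|_F=O_\PP(\sqrt n)$. By (F4), $\|W-W^0\|_F^2=O_\PP(1/n)$. So $\sum K_{il}^2(W_{il}-W^0_{il})^2=O_\PP(1)$, and the denominator of $T_n(f)$ is $s_f\sqrt{2n}\,(1+o_\PP(1))$.

For the numerator, Lemma \ref{spec}(b) gives
\[
\ip K{W-W^0}=\frac2n\ip KA\int fw\,d\mu+o_\PP(\sqrt n).
\]
The kernel $\ip{V_1}{V_2}\ip{m_1}{m_2}$ has mean $\|\E[V\otimes X]\|_F^2\le\|M\|_F$. Its second moment is $O(1/n)$ by Assumption J(b). Hence
\[
\ip KA=n(n-1)\|\E[V\otimes X]\|_F^2+O_\PP(n).
\]
Since $\sqrt2\int fw\,d\mu/s_f=\kappa_\beta\,\mathrm{corr}_\mu(f,w)$, the claim under $\PP_n$ follows. The claim under $\QQ_n$ is the special case of an independent response.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
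Passing to subsequences, we assume that $\theta_n\to\theta\in[0,\infty]$.

\emph{No Gram test exceeds the envelope.} We may assume $\theta<\infty$. Let $\psi=\psi_n$ have size at most $\alpha$, and put $\pi(t)=\E\psi(G_0+tA,\bU)$. By Lemma \ref{reduc}, the power of $\psi$ is $\pi(1)+o(1)$. The same lemma, applied to an independent response, gives $\pi(0)\le\alpha+o(1)$. Differentiating $p_0(g-tA)$ in $t$, we find
\[
\pi'(t)=\E[\psi(G_0+tA,\bU)\,\Delta],\qquad\Delta=\ip SA .
\]
By Jensen's inequality and (\ref{fish}), $\E\Delta^2\le C\theta_n^2$. This settles the case $\theta=0$.

Let $\theta>0$. Given $G_0$, the variance of $\Delta$ is $2\|M\|_F^2\sum_{i\ne l}S_{il}^2$. By Lemma \ref{score} and (\ref{off}), it tends to $\theta^2$ in probability. Lemma \ref{clt}, with $V_i=m_i/\|M\|_F^{1/2}$, shows that $\Delta\to N(0,\theta^2)$ in law. The second moments are bounded. So on an enlarged probability space there are standard normal variables $Z_n$ with $\E|\Delta-\theta Z_n|\to0$.

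By the Neyman--Pearson lemma, $\E[\psi Z_n]\le\Phi'(\Phi^{-1}(\E\psi))$ for any random variable $\psi$ with values in $[0,1]$. Therefore, uniformly in $t$,
\[
\pi'(t)\le\theta\,\Phi'\big(\Phi^{-1}(\pi(t))\big)+o(1).
\]
Fix $\alpha<\alpha_1<\alpha_2<1$. While $\pi(t)\in[\alpha_1,\alpha_2]$, the derivative of $\Phi^{-1}(\pi(t))$ is at most $\theta+o(1)$. If $\pi(1)\ge\alpha_2$ for infinitely many $n$, then $\pi$ crosses this interval within unit time, so $\Phi^{-1}(\alpha_2)\le\Phi^{-1}(\alpha_1)+\theta$. Letting $\alpha_1\downarrow\alpha$ gives $\limsup\pi(1)\le\Phi(\theta-z_{1-\alpha})$.

\emph{The envelope is reached.} For $\theta=0$, take $\psi\equiv\alpha$. For $0<\theta<\infty$, apply Theorem \ref{power} with $V=m(U)$ and a critical value slightly above $z_{1-\alpha}$. Then let $f$ approach $w$ in $L^2(\mu)$, and let the critical value approach $z_{1-\alpha}$.

For $\theta=\infty$, fix $t>0$ and put $\varpi=(t/\theta_n)^{1/2}$. Keep each $U_i$ with probability $\varpi$, and otherwise replace it by an independent draw from its marginal law. This leaves $\QQ_n$ unchanged and replaces $m$ by $\varpi m$. The new response satisfies Assumption J with $\theta_n=t$. Hence $\liminf\pi_n^*\ge\Phi(t-z_{1-\alpha})$ for every $t$.

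\emph{Unrestricted tests.} Choose a finite $N_n\ge\max(n^2,\max J_n)$. Rotate $\phi_1,\dots,\phi_{N_n}$ by a Haar distributed element of $O(N_n)$. Given the scores and the responses, the law of the first $N_n$ coordinates of the rotated sample depends only on $G'=\sum_{j\le N_n}\lambda_j\bxi_j\bxi_j^\top$. The other coordinates are independent of these and of $\bU$, under both hypotheses.

Averaging a test over the rotation and the other coordinates therefore gives a function of $(G',\bU)$. Its size is at most $\alpha$, and its power is the average power of the original test. Lemmas \ref{reduc}, \ref{spec} and \ref{score} hold with the same proofs when the terms $j>N_n$ are removed from $G$ and $G_0$. So the first part of the proof bounds the average power, and hence the infimum.
\end{proof}

\begin{proof}[Proof of Theorem \ref{sharp}]
The response is an even function of $Y$, so $M=0$. Choose $f\in\mathcal F$ with $c_f=\int fw\,d\mu>0$. Write $L^\circ$ for the traceless part of $L$, and let
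\[
\Lambda_n=\sum_iU_iW^\circ_{ii},\qquad W=f(G/n).
\]
Recall that $\|W_{ii}^\circ\|_4\le Cn^{-1/2}$. Since $\E U^2=1$, we have $\E\Lambda_n^2=O(1)$ under $\QQ_n$. It suffices to show that $\Lambda_n\to\infty$ in probability under $\PP_n$.

Under $\PP_n$, $\sqrt2\,\eps\Lambda_n=\sum_iH_{ii}W_{ii}^\circ$, and the pair $(H,W)$ is jointly invariant. Conjugate both matrices by $O$. The Haar mean of the sum is $2\ip{H^\circ}W/(n+2)$. Its squared gradient is at most
\[
C\sum_i\{(H^2)_{ii}(W_{ii}^\circ)^2+H_{ii}^2\}.
\]
This has expectation $O(n\eps^2)$, because $\|H_{il}\|_4\le C\eps$. By (F2),
\[
\Lambda_n=\frac{\sqrt2\,\ip{H^\circ}W}{(n+2)\eps}+O_\PP(1).
\]

Write $G=G_0'+H^\circ$, where $G_0'$ is $G_0$ with $\tau$ replaced by $\tau'=n^{-1}\sum_i\|Y_i\|^2=o_\PP(n)$. By Chevet's inequality \cite{Ver}, the Gram matrix of the $Y_i$ has norm $O_\PP(n\|\Gamma\|+\tau)$. Hence $\|H^\circ\|=o_\PP(n)$. Chebyshev's inequality gives $\|H^\circ\|_F^2=n^2\eps^2(1+o_\PP(1))$. By (F2), $\ip{H^\circ}{f(G_0'/n)}=O_\PP(\eps\sqrt n)$. Lemma \ref{spec}(b), with $K=L=H^\circ$, now yields $\ip{H^\circ}W=(2c_f+o_\PP(1))n\eps^2$. Thus $\Lambda_n/\eps\to2\sqrt2\,c_f$ in probability, and $\eps\to\infty$.
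\end{proof}

\begin{proof}[Proof of Corollaries \ref{c1} and \ref{c3}]
For $J=\{j\ge k\}$ with $k\to\infty$, we have $\eps^2\sim n^{2\beta}k^{1-2\beta}/(2\beta-1)$.

In Corollary \ref{c1}, $n\eps^2\to t^{1-2\beta}/(2\beta-1)$, so Assumption J holds by (\ref{jensen}). Apply Theorem \ref{main}, with $\|M\|_F\le\eps$ in general and $\|M\|_F=\rho^2\eps$ in model (\ref{lin}).

The first claim of Corollary \ref{c3} is Theorem \ref{main} with $M=0$. For the second, increase $k$ if necessary so that $k/n\to\infty$ and still $\eps\to\infty$. Then apply Theorem \ref{sharp}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{c2}]
Let $k/k_{n,d}\to\infty$ and $J=\{j\ge k\}$. By joint normality, the residuals $Y_i-m_i$ are independent of $\bU$, and $M$ has rank at most $d$. Since $M\preceq\Gamma$, we get $\tr(\Gamma M)\le d\lambda_k^2$. The matrix
\[
L_{il}=\ip{Y_i}{Y_l}-\ip{Y_i-m_i}{Y_l-m_l}-\mathbf 1\{i=l\}\tr M
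\]
satisfies $\E\|L\|_F^2\le Cn^2\tr(\Gamma M)$, and $G-L$ is independent of $\bU$. By Lemma \ref{wish}(c), the law of $(G,\bU)$ is within $C\sqrt{nd}\,\lambda_k\to0$ of a product law. It is therefore within $o(1)$ of the product of its own marginals, and $\pi_n^*\to\alpha$.

Now let $k/k_{n,d}\to0$. Put $k'=\max(k,\lceil k_{n,d}/\ln n\rceil)$ and $t_n=k'/k_{n,d}\to0$. Use model (\ref{lin}) with $J=\{k',\dots,k'+d-1\}$. The condition $d\le k_n^*$ implies $d\le k_{n,d}$, so $\min(d,k')\ge t_nd$. Hence
\[
c\,t_n^{1-2\beta}\le n\eps^2\le C\,t_n^{-2\beta}\le C\ln^{2\beta}n .
\]
Thus Assumption J holds and $\theta_n\to\infty$. Theorem \ref{main} gives $\pi_n^*\to1$.
\end{proof}

\end{document}
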